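\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{A short convergence proof for distributed\\ risk-averse optimization via CVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked agents that must guard against large losses can minimize the average of their
conditional values-at-risk (CVaR). Wang, Huang, Xu and Johansson recently gave a zeroth-order
algorithm for this task over time-varying graphs, and proved consensus, a finite-time ergodic
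bound, and almost sure convergence of the last iterates. We give a short, self-contained proof of
these results under the same assumptions. The proof keeps the energy that is dissipated when agents
average their decisions. One inequality then gives consensus when evaluated at the network average,
and convergence when evaluated at a minimizer. It needs no mixing estimate for matrix products, no
concentration inequality, and no Robbins--Siegmund theorem. It also lowers the bound on the limiting
CVaR gap from $\mathcal O(\delta_{\max}+e_s/\delta_{\min})$ to $\mathcal O(\delta_{\max}+e_s)$,
where $\delta_{\min}$ and $\delta_{\max}$ are the extreme smoothing radii and $e_s$ is the sampling
accuracy.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed stochastic optimization, agents seek a common decision from private samples and from
messages sent by their neighbors~\cite{ram}. When unlikely outcomes are costly, it is natural to
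replace the expected loss by the conditional value-at-risk (CVaR), which is the mean of the worst
outcomes and preserves convexity~\cite{ru}. For $m$ agents with local CVaR objectives $C^i$ and a
common feasible set $\X$, the problem becomes
\begin{equation}\label{eq:problem}
\cC^\ast=\min_{x\in\X}\cC(x),\qquad \cC(x)=\frac1m\sum_{i=1}^m C^i(x).
\end{equation}

Wang, Huang, Xu and Johansson~\cite{whxj} solve~\eqref{eq:problem} approximately from noisy loss
values alone. They combine the distributed projected method of~\cite{ram} with a one-point gradient
estimator~\cite{fkm} applied to the empirical CVaR, as was done for games in~\cite{wsz}. Their main
results are an ergodic bound~\cite[Theorem~1]{whxj} and, for fixed sample sizes, almost sure
convergence of all agents to one nearly optimal point~\cite[Theorem~2]{whxj}. The proof has three
substantial parts. Disagreement is controlled through geometric convergence of products of the weight
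matrices~\cite{noot}, an unrolled recursion and convolution lemmas~\cite{ram}, and a separate
argument for consensus. Sampling error is controlled through the Dvoretzky--Kiefer--Wolfowitz
inequality and a perturbation bound for CVaR~\cite{wsz}. Convergence is obtained from the
Robbins--Siegmund theorem on a countable dense set of minimizers. The quickest alternative that we
know is to cite the almost sure convergence theorem of~\cite{ram} together with the mini-batch bias
bound of Levy, Carmon, Duchi and Sidford~\cite[Proposition~1]{levy}. This only moves the work, since
the former rests on the same network and supermartingale tools, and the latter on Beta densities and
Chernoff bounds.

In this paper, we replace each of the three parts by a direct argument. The usual distance recursion
applies Jensen's inequality to the averaging step and discards the deficit. We keep the deficit and
show that it pays for the disagreement. The sampling bias is bounded by computing the variance of one
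indicator. The noise in the recursion is affine in the comparison point, so two martingales control
it for all minimizers at once. Beyond elementary convexity and measure theory, we use only the
divergence theorem and the almost sure convergence of $L^2$-bounded martingales.

Several ingredients come from earlier work. The loss of variance under averaging is the basis of the
consensus rates in~\cite{noot,nl,ck}, and our Cauchy--Schwarz estimate along a path is the standard
proof of a Poincar\'e inequality~\cite{ds}. We apply these ideas to the trajectory of the
optimization method itself and never derive a contraction rate. The smoothed surrogate and its
unbiased gradient estimate appear in~\cite{whxj} for fixed sample sizes. Comparing a mini-batch
surrogate with the true risk in value is the approach of~\cite{levy}. The order of the bias is
known~\cite{levy,rs}, and the reduction of CVaR estimation to the estimation of a mean appears
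in~\cite{mgw}. Summing the noise first and then arguing path by path is customary in stochastic
approximation (see, e.g.,~\cite{ddkl}), and our last step is the usual quasi-Fej\'er
argument~\cite{combettes}.

This paper contributes the following.
\begin{enumerate}
\item We prove the ergodic, consensus and last-iterate results of~\cite{whxj} from one energy
inequality, with no additional assumption and without using any lemma of~\cite{whxj}
or~\cite{ram}.
\item The same proof removes the factor $d/\delta_{\min}$ from the sampling term of the limiting
gap, where $d$ is the dimension. It also covers the centralized benchmark of~\cite{whxj}.
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:algorithm} recall the model and the algorithm.
Section~\ref{sec:analysis} proves the main results, Section~\ref{sec:central} treats the centralized
case, and Section~\ref{sec:conclusion} concludes. Two short auxiliary proofs are in
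Section~\ref{sec:appendix}.

\medskip\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ and
$\mathbb S^{d-1}$ for the closed unit ball and the unit sphere of $\mathbb R^d$, $\mathcal P_A$ for
the projection onto a closed convex set $A$, and $(t)_+=\max\{t,0\}$. Agent indices range over
$[m]=\{1,\dots,m\}$, and $\sum_{k<T}$ starts at $k=0$.

\section{Preliminaries}\label{sec:prelim}

The set $\X\subset\mathbb R^d$ is compact and convex, has diameter $D_x$, and contains $r\mathbb B$
for some $r>0$. The loss of agent $i$ is a measurable function $J^i(x,\xi^i)$, where $\xi^i$ has law
$P_i$. We fix a minimizer $x^\ast$ of~\eqref{eq:problem}.

\subsection{CVaR}\label{sec:cvar}

For a bounded random variable $Z$ and a level $\alpha\in(0,1)$, we take the formula of~\cite{ru} as
the definition:
\begin{equation}\label{eq:cvar}
\CVaR_\alpha[Z]=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1\alpha\E(Z-\tau)_+\Big\}.
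\end{equation}
Agent $i$ has level $\alpha_i$ and objective $C^i(x)=\CVaR_{\alpha_i}[J^i(x,\xi^i)]$.

The expression in braces is jointly convex in $(Z,\tau)$ and nondecreasing in $Z$, so CVaR is convex
and nondecreasing. Also $\CVaR_\alpha[0]=0$ and $\CVaR_\alpha[Z+c]=\CVaR_\alpha[Z]+c$ for constant
$c$, so CVaR is $1$-Lipschitz in the supremum norm. If $|Z|\le U$, the expression decreases for
$\tau\le-U$ and increases for $\tau\ge U$, so the minimum is attained in $[-U,U]$.

\subsection{Graph}

At iteration $k$ the agents communicate over an undirected graph $([m],\mathcal E_k)$ with weights
$W_k=[w_k^{ij}]$. The set $\mathcal N_k^i$ consists of $i$ and its neighbors.

\begin{assumption}\label{as:graph}
For some integer $q\ge1$ and every $k\ge0$, the edges in
$\mathcal E_{k+1}\cup\dots\cup\mathcal E_{k+q}$ connect $[m]$.
\end{assumption}

\begin{assumption}\label{as:weights}
Each $W_k$ is doubly stochastic. For some $\varrho>0$, its entries satisfy $w_k^{ij}\ge\varrho$ if
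$j\in\mathcal N_k^i$, and $w_k^{ij}=0$ otherwise.
\end{assumption}

\section{Distributed risk-averse algorithm}\label{sec:algorithm}

We now recall~\cite[Algorithm~1]{whxj}. Its parameters are step sizes $\eta_k>0$, smoothing radii
$\delta_i\in(0,r)$ with extreme values $\delta_{\min}$ and $\delta_{\max}$, and sample sizes
$s_k^i\ge1$ such that
\begin{equation}\label{eq:sampling}
\frac1m\sum_i\frac1{\sqrt{s_k^i}}\le e_s\qquad\text{for all }k.
\end{equation}
The agents start from points $x_0^i$ of $\X_\delta=(1-\delta_{\max}/r)\X$. At iteration $k$, agent
$i$ draws a uniform direction $u_k^i\in\mathbb S^{d-1}$ and samples
$\xi_k^{i,1},\dots,\xi_k^{i,s_k^i}\sim P_i$. These draws are independent of one another and of
$\mathcal F_k$, the $\sigma$-algebra generated by the initial points and all earlier draws. With the
empirical CVaR
\[
\widehat C_k^i(x)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1{\alpha_is_k^i}
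\sum_{j=1}^{s_k^i}\big(J^i(x,\xi_k^{i,j})-\tau\big)_+\Big\},
\]
the update is
\begin{equation}\label{eq:algorithm}
y_k^i=\sum_jw_k^{ij}x_k^j,\qquad
\hat g_k^i=\frac d{\delta_i}\widehat C_k^i(y_k^i+\delta_iu_k^i)\,u_k^i,\qquad
x_{k+1}^i=\mathcal P_{\X_\delta}\big[y_k^i-\eta_k\hat g_k^i\big].
\end{equation}
By convexity, $x_k^i$, $y_k^i$ and $\bar x_k=\frac1m\sum_ix_k^i$ lie in $\X_\delta$, and
$\X_\delta+\delta_{\max}\mathbb B\subseteq\X$. Hence every query is feasible.

\section{Convergence analysis}\label{sec:analysis}

Section~\ref{sec:iteration} proves the energy inequality. Section~\ref{sec:ergodic} deduces the
ergodic bound and consensus from it, and Section~\ref{sec:last} deduces last-iterate convergence. The
conditions on the losses are those of~\cite{whxj}.

\begin{assumption}\label{as:lipschitz}
For all $i$ and $\xi$, the loss $J^i(\cdot,\xi)$ is $L_i$-Lipschitz on $\X$, and
$|J^i(\cdot,\xi)|\le U_i$.
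\end{assumption}

\begin{assumption}\label{as:convex}
For all $i$ and $\xi$, the loss $J^i(\cdot,\xi)$ is convex on $\X$.
\end{assumption}

Assumptions~\ref{as:graph}--\ref{as:convex} and condition~\eqref{eq:sampling} are in force throughout
this section. By Section~\ref{sec:cvar}, both $C^i$ and every realization of $\widehat C_k^i$ are
convex, $L_i$-Lipschitz, and bounded in absolute value by $U_i$. In particular,
$\|\hat g_k^i\|\le G_i:=dU_i/\delta_i$. Put $G=\max_iG_i$, $L=\max_iL_i$, and
\begin{equation}\label{eq:residual}
D_\ast=\Big(1+\frac{D_x}r\Big)L\delta_{\max}
+e_s\max_iU_i\sqrt{\frac{1-\alpha_i}{\alpha_i}}.
\end{equation}

The first two lemmas identify the function that the algorithm minimizes and compare it with $\cC$.

\begin{lemma}[Sampling bias]\label{lem:bias}
Let $|Z|\le U$, and let $\widehat C$ be the empirical CVaR at level $\alpha$ of $s$ independent
copies of $Z$. Then
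\[
0\le\CVaR_\alpha[Z]-\E\widehat C\le U\sqrt{\frac{1-\alpha}{\alpha s}}.
\]
\end{lemma}

The proof is in the Appendix. With $\nu$ uniform on $\mathbb B$, define the deterministic functions
\[
c_k^i(x)=\E\,\widehat C_k^i(x)\ \ (x\in\X),\qquad
f_k^i(x)=\E\,c_k^i(x+\delta_i\nu)\ \ (x\in\X_\delta),\qquad
f_k=\frac1m\sum_if_k^i.
\]
They are averages of convex $L$-Lipschitz functions, so they are convex and $L$-Lipschitz. They depend
on $k$ only through the sample sizes.

\begin{lemma}[Surrogate]\label{lem:surrogate}
The vector $g_k^i=\E[\hat g_k^i\mid\mathcal F_k]$ is a subgradient of $f_k^i$ on $\X_\delta$ at
$y_k^i$. Moreover, with $z_\delta=(1-\delta_{\max}/r)x^\ast$,
\begin{equation}\label{eq:transfer}
\cC(x)-\cC^\ast\le f_k(x)-f_k(z_\delta)+D_\ast\qquad\text{for all }x\in\X_\delta.
\end{equation}
\end{lemma}

\begin{proof}
We use the smoothing identity of~\cite{fkm}, whose proof is recalled in the Appendix. If $h$ is
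continuous on $\mathbb R^d$ and $u$ is uniform on $\mathbb S^{d-1}$, then
\begin{equation}\label{eq:smoothing}
\nabla_x\,\E\,h(x+\delta\nu)=\frac d\delta\,\E\big[h(x+\delta u)\,u\big].
\end{equation}
Take $h=c_k^i\circ\mathcal P_\X$ and $\delta=\delta_i$. Integrating out the batch first shows that
$g_k^i$ is the right side at $x=y_k^i$. Thus $g_k^i$ is the gradient at $y_k^i$ of a differentiable
function that agrees with the convex function $f_k^i$ on $\X_\delta$. This proves the first claim.

Jensen's inequality and Lemma~\ref{lem:bias} give
\[
f_k^i(x)\ge c_k^i(x)\ge C^i(x)-U_i\sqrt{\frac{1-\alpha_i}{\alpha_is_k^i}}.
\]
Lemma~\ref{lem:bias} and $\|z_\delta-x^\ast\|\le\delta_{\max}D_x/r$ give
\[
f_k^i(z_\delta)\le\E\,C^i(z_\delta+\delta_i\nu)\le C^i(x^\ast)+\Big(1+\frac{D_x}r\Big)L\delta_{\max}.
\]
Subtract, average over $i$, and use~\eqref{eq:sampling}.
\end{proof}

\subsection{Iteration relation}\label{sec:iteration}

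Define the energy relative to a point $z$, and the energy dissipated by averaging, as
\[
V_k(z)=\frac1m\sum_i\|x_k^i-z\|^2,\qquad Q_k=\frac1m\sum_{i,j}w_k^{ij}\|x_k^j-y_k^i\|^2.
\]
We measure disagreement by $a_k=\frac1m\sum_i\|x_k^i-\bar x_k\|$ and $\Delta_k=V_k(\bar x_k)^{1/2}$.
Then $V_k(z)=\Delta_k^2+\|\bar x_k-z\|^2$. Double stochasticity and convexity give
\begin{equation}\label{eq:spread}
\frac1m\sum_i\|y_k^i-\bar x_k\|\le a_k\le\Delta_k\le D_x.
\end{equation}

\begin{proposition}\label{prop:energy}
On every sample path, for all $k\ge0$ and $z\in\X_\delta$,
\begin{equation}\label{eq:energy}
V_{k+1}(z)+Q_k\le V_k(z)+\frac{2\eta_k}m\sum_i\langle\hat g_k^i,z-y_k^i\rangle+G^2\eta_k^2.
\end{equation}
Consequently, with $M_k(z)=\frac{2\eta_k}m\sum_i\langle\hat g_k^i-g_k^i,z-y_k^i\rangle$ and
$R_k(z)=G^2\eta_k^2+2L\eta_ka_k+M_k(z)$,
\begin{equation}\label{eq:descent}
V_{k+1}(z)+2\eta_k\big[f_k(\bar x_k)-f_k(z)\big]\le V_k(z)+R_k(z).
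\end{equation}
\end{proposition}

\begin{proof}
Since $y_k^i$ is the weighted mean of the points $x_k^j$,
\begin{equation}\label{eq:variance}
\sum_jw_k^{ij}\|x_k^j-z\|^2=\|y_k^i-z\|^2+\sum_jw_k^{ij}\|x_k^j-y_k^i\|^2.
\end{equation}
The columns of $W_k$ sum to one, so averaging over $i$ gives
$V_k(z)=\frac1m\sum_i\|y_k^i-z\|^2+Q_k$. The projection is nonexpansive, so
\[
\|x_{k+1}^i-z\|^2\le\|y_k^i-z\|^2+2\eta_k\langle\hat g_k^i,z-y_k^i\rangle+G^2\eta_k^2.
\]
Averaging over $i$ proves~\eqref{eq:energy}. By Lemma~\ref{lem:surrogate},
\[
\langle g_k^i,z-y_k^i\rangle\le f_k^i(z)-f_k^i(y_k^i)\le f_k^i(z)-f_k^i(\bar x_k)+L\|y_k^i-\bar x_k\|.
\]
Insert this in~\eqref{eq:energy}, use~\eqref{eq:spread}, and drop $Q_k\ge0$ to
obtain~\eqref{eq:descent}.
\end{proof}

\subsection{Ergodic convergence}\label{sec:ergodic}

Let $\hat x_T=\sum_{k<T}\eta_k\bar x_k/\sum_{k<T}\eta_k$. In this subsection the sample sizes may
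vary with $k$.

\begin{theorem}\label{thm:ergodic}
For all positive step sizes and all $T\ge1$,
\begin{equation}\label{eq:ergodic}
\E\big[\cC(\hat x_T)-\cC^\ast\big]\le
\frac{D_x^2+G^2\sum_{k<T}\eta_k^2+2L\sum_{k<T}\eta_k\,\E a_k}{2\sum_{k<T}\eta_k}+D_\ast.
\end{equation}
\end{theorem}

\begin{proof}
Sum~\eqref{eq:descent} at $z=z_\delta$ over $k<T$ and take expectations. We have
$\E M_k(z_\delta)=0$ and $V_0(z_\delta)\le D_x^2$. By~\eqref{eq:transfer}, the $\eta_k$-weighted mean
of $\E[\cC(\bar x_k)-\cC^\ast]$ is therefore at most the right side of~\eqref{eq:ergodic}. Convexity
of $\cC$ finishes the proof.
\end{proof}

To bound the disagreement, we evaluate the same energy inequality at the network average.

\begin{lemma}[Consensus]\label{lem:consensus}
Let $\kappa=m^2q^2/\varrho$. On every sample path, for all $T\ge1$,
\begin{equation}\label{eq:consensus}
\sum_{k<T}\Delta_k^2\le6\kappa D_x^2+8\kappa^2G^2\sum_{k<T}\eta_k^2.
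\end{equation}
In particular, if $\sum_k\eta_k^2<\infty$, then $\Delta_k\to0$ and $\sum_k\eta_k\Delta_k<\infty$.
\end{lemma}

\begin{proof}
Put $\Gamma_l=\frac1m\sum_{i,j}w_l^{ij}\|x_l^j-x_{l+1}^i\|^2$. Since
$\|x_{l+1}^i-y_l^i\|\le G\eta_l$, identity~\eqref{eq:variance} at $z=x_{l+1}^i$ gives
$\Gamma_l\le Q_l+G^2\eta_l^2$. Now take $z=\bar x_l$ in~\eqref{eq:energy}, and use
$\Delta_{l+1}^2\le V_{l+1}(\bar x_l)$ and~\eqref{eq:spread}:
\begin{equation}\label{eq:dissipation}
\Gamma_l\le\Delta_l^2-\Delta_{l+1}^2+2G\eta_l\Delta_l+2G^2\eta_l^2.
\end{equation}

Fix $k>q$. Form an undirected graph on the pairs $(l,i)$ with $k-q\le l\le k$ and $i\in[m]$, by
joining $(l,j)$ to $(l+1,i)$ whenever $l<k$ and $j\in\mathcal N_l^i$. Place the vertex $(l,i)$ at the
point $x_l^i$. By Assumption~\ref{as:weights}, the squared lengths of the edges sum to at most
$(m/\varrho)\sum_{l=k-q}^{k-1}\Gamma_l$. Consecutive copies of each agent are adjacent, so the graph
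is connected by Assumption~\ref{as:graph}. Any two vertices are thus joined by a simple path with
fewer than $m(q+1)\le2mq$ edges. The Cauchy--Schwarz inequality along such paths gives
\begin{equation}\label{eq:poincare}
\Delta_k^2=\frac1{2m^2}\sum_{i,j}\|x_k^i-x_k^j\|^2\le\frac{m^2q}\varrho\sum_{l=k-q}^{k-1}\Gamma_l.
\end{equation}

Let $S=\sum_{k<T}\Delta_k^2$ and $H=\sum_{k<T}\eta_k^2$. Use $\Delta_k\le D_x$ for $k\le q$
and~\eqref{eq:poincare} for $k>q$. Each $\Gamma_l$ occurs at most $q$ times,
and~\eqref{eq:dissipation} telescopes, so
\[
S\le(q+1)D_x^2+\kappa\big(D_x^2+2G\sqrt{HS}+2G^2H\big).
\]
Since $2\kappa G\sqrt{HS}\le S/2+2\kappa^2G^2H$ and $1\le q\le\kappa$, this
yields~\eqref{eq:consensus}. The last claim follows from~\eqref{eq:consensus} and the
Cauchy--Schwarz inequality.
\end{proof}

\begin{corollary}\label{cor:rate}
For all positive step sizes and all $T\ge1$,
\[
\E\big[\cC(\hat x_T)-\cC^\ast\big]\le
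\frac{2D_x^2+\big(G^2+6\kappa L(L+G)\big)\sum_{k<T}\eta_k^2}{2\sum_{k<T}\eta_k}+D_\ast.
\]
For $\eta_k=c_1/(k+1)^\beta$ with $c_1>0$, and $T\ge2$, this is
$\mathcal O(\rho_\beta(T)/\delta_{\min}^2+\delta_{\max}+e_s)$. Here $\rho_\beta(T)$ equals
$T^{-1/2}\log T$ for $\beta=\frac12$, $T^{\beta-1}$ for $\frac12<\beta<1$, and $1/\log T$ for
$\beta=1$.
\end{corollary}

\begin{proof}
With $S$ and $H$ as above,~\eqref{eq:consensus} gives
\[
2L\sum_{k<T}\eta_ka_k\le2L\sqrt{HS}\le2LD_x\sqrt{6\kappa H}+6\kappa LGH\le D_x^2+6\kappa L(L+G)H.
\]
Substitute this in~\eqref{eq:ergodic}. The rates follow by summing powers of $k+1$, since
$G=\mathcal O(1/\delta_{\min})$ and $\delta_{\min}<r$.
\end{proof}

\begin{remark}\label{rem:compare}
The bound in~\cite[Theorem~1]{whxj} is~\eqref{eq:ergodic} with $D_\ast$ replaced by
\[
D_2=\Big(2+\frac{D_x}r\Big)L\delta_{\max}+\sqrt{2\pi}\,dD_x\,e_s\max_i\frac{U_i}{\alpha_i\delta_i}.
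\]
Since $\delta_i<D_x$ and $\sqrt{(1-\alpha_i)/\alpha_i}\le1/\alpha_i$, we always have $D_\ast\le D_2$.
The factor $d/\delta_i$ disappears because~\eqref{eq:transfer} compares values instead of gradients.

The network constants in~\cite[Corollary~1]{whxj} are left unspecified. The mixing estimate used
there gives a coefficient of order $m^3q/\varrho$ where ours is $m^2q^2/\varrho$. Neither is smaller
for all networks, and either can be inserted in~\eqref{eq:ergodic}.
\end{remark}

\subsection{Last-iterate convergence}\label{sec:last}

When the sample sizes do not change with time, all $f_k$ equal one function $f$. Let $f^\ast$ be its
minimum over $\X_\delta$. The next result contains~\cite[Theorem~2]{whxj}, which treats
$\eta_k=c_1/(k+1)^\beta$ with $\beta\in(\frac12,1]$ and bounds the gap by $D_2$.

\begin{theorem}\label{thm:last}
Let $s_k^i=s^i$ for all $i$ and $k$, and let $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.
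Almost surely, $\bar x_k$ and all $x_k^i$ converge to a common point $x_\infty\in\X_\delta$, which
minimizes $f$ and satisfies $\cC(x_\infty)-\cC^\ast\le D_\ast$. Moreover, for every $i$,
\[
\lim_{k\to\infty}\E\big[\cC(x_k^i)-\cC^\ast\big]=\E\big[\cC(x_\infty)-\cC^\ast\big]
\le D_\ast=\mathcal O(\delta_{\max}+e_s).
\]
\end{theorem}

\begin{proof}
Write $M_k(z)=M_k(0)+\langle N_k,z\rangle$, where $N_k=\frac{2\eta_k}m\sum_i(\hat g_k^i-g_k^i)$. Both
$M_k(0)$ and $N_k$ are martingale differences, with $|M_k(0)|\le4GD_x\eta_k$ and
$\|N_k\|\le4G\eta_k$. Their partial sums are bounded in $L^2$, so they converge almost surely. Fix a
sample path on which both converge. By Lemma~\ref{lem:consensus}, the series $\sum_kR_k(z)$ then
converges for \emph{every} $z\in\X_\delta$.

For any minimizer $z$ of $f$ and any $n>k$, summing~\eqref{eq:descent} gives
\begin{equation}\label{eq:fejer}
V_n(z)+2\sum_{l=k}^{n-1}\eta_l\big[f(\bar x_l)-f^\ast\big]\le V_k(z)+\sum_{l=k}^{n-1}R_l(z).
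\end{equation}
Hence $\sum_l\eta_l[f(\bar x_l)-f^\ast]<\infty$, and $\sum_l\eta_l=\infty$ forces
$\liminf_lf(\bar x_l)=f^\ast$. By compactness, a subsequence $\bar x_{k_t}$ converges to a minimizer
$x_\infty$. Take $z=x_\infty$ and $k=k_t$ in~\eqref{eq:fejer}:
\[
\limsup_{n\to\infty}V_n(x_\infty)\le\Delta_{k_t}^2+\|\bar x_{k_t}-x_\infty\|^2
+\sum_{l\ge k_t}R_l(x_\infty).
\]
All three terms tend to zero as $t\to\infty$. Thus $V_n(x_\infty)\to0$, which says that
$x_n^i\to x_\infty$ for every $i$. Since $f(x_\infty)\le f(z_\delta)$, inequality~\eqref{eq:transfer}
gives $\cC(x_\infty)-\cC^\ast\le D_\ast$. Finally, $x_\infty$ is measurable as an almost sure limit,
and bounded convergence gives the limit of the expectations.
\end{proof}

\begin{remark}
Keep these step sizes but let the sample sizes vary. The proof of Theorem~\ref{thm:ergodic} and
Lemma~\ref{lem:consensus} show that the weighted means of $\E[\cC(\bar x_k)-\cC^\ast]$ have upper
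limit at most $D_\ast$. Since also $\E\Delta_k\to0$, we get
$\liminf_k\E[\cC(x_k^i)-\cC^\ast]\le D_\ast$. This recovers~\cite[Proposition~2]{whxj}.
\end{remark}

\section{Centralized benchmark}\label{sec:central}

In the benchmark of~\cite{whxj}, every agent forms $\hat g_k^i$ at one common point
$y_k^i=x_k^{\rm cen}\in\X_\delta$, and a coordinator sets
$x_{k+1}^{\rm cen}=\mathcal P_{\X_\delta}[x_k^{\rm cen}-\frac{\eta_k}m\sum_i\hat g_k^i]$.

\begin{corollary}
Under Assumptions~\ref{as:lipschitz}--\ref{as:convex} and condition~\eqref{eq:sampling},
Theorems~\ref{thm:ergodic} and~\ref{thm:last} hold for $x_k^{\rm cen}$, with $a_k=0$ and with $G$
replaced by $G_{\rm cen}=\frac1m\sum_iG_i$.
\end{corollary}

\begin{proof}
The averaged estimate has norm at most $G_{\rm cen}$. By Lemma~\ref{lem:surrogate}, its conditional
mean is a subgradient of $f_k$ at $x_k^{\rm cen}$. The proof of Proposition~\ref{prop:energy}
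therefore applies to a single node with objective $f_k$, for which $Q_k=a_k=\Delta_k=0$.
Inequality~\eqref{eq:transfer} and the proofs of both theorems are unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the guarantees of~\cite{whxj} from the energy inequality~\eqref{eq:energy}. At the network
average, it shows that square-summable step sizes make the disagreement square summable. At a
comparison point, it gives the ergodic bound and last-iterate convergence. The risk measure affects
the limiting gap only through a comparison of values, which gives the bound
$\mathcal O(\delta_{\max}+e_s)$. Smaller smoothing radii therefore enlarge the transient term, but
they do not call for larger batches.

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The expectation of a minimum is at most the minimum of the expectations, so
$\E\widehat C\le\CVaR_\alpha[Z]$.

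For the other inequality, realize the copies as $Z_j=\phi(\omega_j)$, where $\phi$ is the quantile
function of $Z$ and the $\omega_j$ are independent and uniform on $(0,1)$. The weights
$\psi_j=\alpha^{-1}\mathbf 1\{\omega_j>1-\alpha\}$ are independent, with mean $1$ and variance
$(1-\alpha)/\alpha$. For every $\tau$,
\[
\alpha^{-1}(Z_j-\tau)_+\ge\psi_j(Z_j-\tau),
\]
with equality at $\tau=\phi(1-\alpha)$ because $\phi$ is nondecreasing. The equality case
and~\eqref{eq:cvar} give $\CVaR_\alpha[Z]\le\E[\psi_1Z_1]$. The inequality, applied at a minimizer
$\tau\in[-U,U]$ of the empirical problem, gives
\[
\widehat C\ge\frac1s\sum_{j=1}^s\psi_jZ_j-U\,\Big|1-\frac1s\sum_{j=1}^s\psi_j\Big|.
\]
Take expectations. The mean of the absolute value is at most the standard deviation of
$\frac1s\sum_j\psi_j$, which is $\sqrt{(1-\alpha)/(\alpha s)}$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:smoothing}]
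If $h$ is continuously differentiable, the left side is the mean of $\nabla h$ over
$x+\delta\mathbb B$. The divergence theorem turns it into the right side, because the ratio of
surface area to volume of this ball is $d/\delta$. A continuous $h$ is a locally uniform limit of
smooth functions. Their ball averages and the corresponding right sides converge locally uniformly,
so the ball average of $h$ is differentiable and satisfies~\eqref{eq:smoothing}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ck} B.~Chazelle and K.~Karntikoon. The $s$-energy and its applications.
arXiv:2410.22341, 2024.

\bibitem{combettes} P.~L. Combettes. Quasi-Fej\'erian analysis of some optimization algorithms. In
\emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications},
pages 115--152. Elsevier, 2001.

\bibitem{ddkl} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method
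converges on tame functions. \emph{Foundations of Computational Mathematics}, 20:119--154, 2020.

\bibitem{ds} P.~Diaconis and D.~Stroock. Geometric bounds for eigenvalues of Markov chains.
\emph{Annals of Applied Probability}, 1(1):36--61, 1991.

\bibitem{fkm} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the
bandit setting: gradient descent without a gradient. In \emph{ACM--SIAM Symposium on Discrete
Algorithms}, pages 385--394, 2005.

\bibitem{levy} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for
distributionally robust optimization. In \emph{Advances in Neural Information Processing Systems},
2020. arXiv:2010.05893.

\bibitem{mgw} Z.~Mhammedi, B.~Guedj, and R.~C. Williamson. PAC-Bayesian bound for the conditional
value at risk. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{nl} A.~Nedi\'c and J.~Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

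\bibitem{noot} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis. On distributed averaging
algorithms and quantization effects. \emph{IEEE Transactions on Automatic Control},
54(11):2506--2517, 2009.

\bibitem{ru} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{rs} R.~P. Russo and N.~D. Shyamalkumar. Bounds for the bias of the empirical CTE.
\emph{Insurance: Mathematics and Economics}, 47(3):352--357, 2010.

\bibitem{ram} S.~Sundhar Ram, A.~Nedi\'c, and V.~V. Veeravalli. Distributed stochastic subgradient
projection algorithms for convex optimization. \emph{Journal of Optimization Theory and
Applications}, 147(3):516--545, 2010. arXiv:0811.2595.

\bibitem{whxj} S.~Wang, K.~Huang, L.~Xu, and K.~H. Johansson. Distributed risk-averse optimization
via CVaR. arXiv:2609.04460, 2026.

\bibitem{wsz} Z.~Wang, Y.~Shen, and M.~M. Zavlanos. Risk-averse no-regret learning in online convex
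games. In \emph{International Conference on Machine Learning}, 2022. arXiv:2203.08957.

\end{thebibliography}
\end{document}
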